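# MEAN SQUARED ERRORS OF TRANSFORMATION-BASED CONDITIONAL DENSITY AND REGRESSION ESTIMATORS UNDER FEEDBACK

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study kernel estimators of a conditional density that transform a scalar covariate by its empirical, or smoothed empirical, distribution function. Each covariate may depend on all earlier responses. The conditional density and a reference design density are positive and twice differentiable at the point of estimation, and designs are classified by two vanishing quantities, their local discrepancy and their cluster size. For the empirical transformation and designs without ties, we obtain the worst-case bias with its exact constant, and a necessary and sufficient condition for the usual mean squared error formula. For the smoothed transformation, under upper bounds on the discrepancy and the smoothing bandwidth, we obtain the exact order of the additional error. When the main bandwidths are of order $n^{-1/6}$, clustering is unrestricted and the slope in the covariate is nonzero, light smoothing raises the admissible discrepancy from $o(n^{-1/3})$ to $o(n^{-1/6})$, and both orders are sharp. For independent pairs we correct the expansions of Moriyama and Maesono (2020). Regression analogues hold under a fourth moment condition.

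*Key Words and Phrases:* adaptive design, conditional probability density, empirical transformation, mean squared error, regression function.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be pairs of real random variables observed in this order. Suppose that, for some filtration $(\mathcal F_i)$, the covariate $X_i$ is $\mathcal F_{i-1}$-measurable, and the response $Y_i$ is $\mathcal F_i$-measurable with conditional density $p(X_i,\cdot)$ given $\mathcal F_{i-1}$. We call the rule that generates the covariates the *design*. It may depend on $n$ and may use the earlier responses, which we call *feedback*. Independent pairs, fixed designs, Markov chains and sequential experiments are special cases. We wish to estimate $p_0=p(x_0,y_0)$ at a fixed point.

Let $K$ be a kernel with distribution function $W$, and write $A_{i,j}=\int K^i(u)u^j\,du$ and $K_\alpha(u)=K(u/\alpha)/\alpha$. Let $G_n$ be the empirical distribution function of the covariates, and put
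$$\widehat G_0=G_n,\qquad \widehat G_a(x)=\frac1n\sum_{i=1}^nW\Big(\frac{x-X_i}{a}\Big)\quad(a>0).$$
The estimators in question are
$$\frac1{nhb}\sum_{i=1}^nK\Big(\frac{Y_i-y_0}{b}\Big)K\Big(\frac{\widehat G_a(X_i)-\widehat G_a(x_0)}{h}\Big),$$
denoted by $\widehat f^\star$ when $a=0$ and by $\widehat f^\diamond$ when $a>0$. Moriyama and Maesono (2020) introduced them with $b=h$ and $a\in\{0,h\}$, building on Ćwik and Mielniczuk (1989) and Ruppert and Cline (1994), and expanded their mean squared errors (MSEs) for independent pairs. Like the estimator of Faugeras (2009), they have no random denominator.

The regression version of $\widehat f^\star$ goes back to Yang (1981) and Stute (1984). Yoshihara (1988) and Mehra et al. (1991) proved its asymptotic normality for mixing sequences, and Chu et al. (2013) treated related functionals under weak dependence. For ratio-type kernel estimators, Laïb and Louani (2010) and Delattre and Gaïffas (2011) replaced mixing by martingale arguments. Those arguments do not apply directly here, because the rank of $X_i$ depends on later covariates and hence on $Y_i$. Bhattacharjee et al. (2025) showed that adaptive sampling can make nearest neighbor classification inconsistent, and gave a sufficient condition for consistency. To our knowledge, it was not known when the MSE expansion of either estimator survives feedback. We give necessary and sufficient conditions. The lower bounds adapt the bisection attack on random sampling of Ben-Eliezer and Yogev (2020).

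We use the following assumptions.

**(A1)** $K$ is a symmetric probability density that is three times continuously differentiable on $\mathbb R$ and vanishes outside $[-1,1]$. $G$ is a reference distribution function whose density $g$ has a second-order Taylor expansion at $x_0$, with value $g_0>0$ and derivatives $g_0',g_0''$.

**(A2)** $p$ has a second-order Taylor expansion at $(x_0,y_0)$, with derivatives $p_x,p_{xx},p_{yy},\dots$, and $p_0>0$. Moreover $h\to0$, $b\to0$ and $nhb\to\infty$.

Put $r=h^2+b^2+(nhb)^{-1/2}$ and
$$B_a=\frac{A_{1,2}}2\Big\{h^2\Big(\frac{p_{xx}}{g_0^2}-\frac{g_0'p_x}{g_0^3}\Big)+b^2p_{yy}-a^2\frac{p_0g_0''}{g_0}\Big\},\qquad V=\frac{A_{2,0}^2p_0}{nhb}.$$
The formula whose range of validity we determine is
$$\mathrm{MSE}=B_a^2+V+o(r^2).\tag{1}$$

To describe a design near $x_0$, let $x(t)=x_0+ht/g_0$ and
$$T_n(t)=\frac{G_n(x(t))-G_n(x_0)}h,\qquad T(t)=\frac{G(x(t))-G(x_0)}h .$$
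Fix constants $D,M\ge2$ and nonnegative sequences $\kappa,\eta,\delta\to0$ with $\delta\le2\eta$ and $nh\delta\to\infty$. Let $\mathcal D_n$ be the class of all designs for which the following two conditions hold together with probability at least $1-n^{-4}$.

**(D1)** For some possibly random $\theta$ with $|\theta-1|\le\kappa$, we have $|T_n(t)-\theta T(t)|\le\eta$ for $|t|\le D$.

**(D2)** $T_n(t)-T_n(s)\le M(t-s)+\delta$ for $-D\le s\le t\le D$.

We call $\eta$ the discrepancy and $\delta$ the cluster size. For large $n$, (D1) implies (D2) with $\delta=2\eta$, so this value places no further restriction on clustering. Both conditions concern only the final set of covariates. Let $\mathcal D_n^\star$ consist of the designs in $\mathcal D_n$ that almost surely have no ties.

**Theorem 1** *Assume* (A1) *and* (A2), *and let*
$$\Gamma^\star=\frac{|p_x|}{g_0}\,h\eta+\frac{p_0}2\|K'\|_1\,\delta .$$
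*Then*
$$\sup_{\mathcal D_n^\star}\big|E\widehat f^\star-p_0\big|=|B_0|+\Gamma^\star+o(r+\Gamma^\star)$$
*and, up to terms $o((r+\Gamma^\star)^2)$,*
$$(|B_0|+\Gamma^\star)^2+V\ \le\ \sup_{\mathcal D_n^\star}E(\widehat f^\star-p_0)^2\ \le\ \Big(\sqrt{B_0^2+V}+\Gamma^\star\Big)^2 .$$
*Formula* (1) *holds for $\widehat f^\star$ uniformly on $\mathcal D_n^\star$ if and only if $\Gamma^\star=o(r)$.*

Proof: *Given in the appendix.*

**Theorem 2** *Assume* (A1), (A2) *and $\eta^2=o(r)$, and suppose that $\alpha=g_0a/h$ lies in $(0,D-2]$. Let*
$$\Gamma^\diamond=\eta\alpha^2+\min\Big\{\delta,\ \sqrt{\frac{\delta\Lambda}{nhb}}\Big\},\qquad\Lambda=\log\Big(3+\frac\delta\alpha\Big).$$
*There are constants $c,C>0$ such that, up to terms $o(r^2)$,*
$$B_a^2+V+c(\Gamma^\diamond)^2\ \le\ \sup_{\mathcal D_n}E(\widehat f^\diamond-p_0)^2\ \le\ \Big(\sqrt{B_a^2+V}+C\Gamma^\diamond\Big)^2 .$$
*Formula* (1) *holds for $\widehat f^\diamond$ uniformly on $\mathcal D_n$ if and only if $\Gamma^\diamond=o(r)$.*

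Proof: *Given in the appendix.*

**Remark 1** The terms containing $\delta$ are caused by feedback. Within a cluster, a design can place later covariates so that observations with large residuals receive the larger weights. Smoothing limits this sorting to about $\Lambda$ bisection steps. The lower bounds concern these estimators and are not minimax bounds. Theorem 1 gives the exact leading term of the worst-case MSE when $\Gamma^\star/r\to\infty$. We do not determine that constant when $\Gamma^\star\asymp r$, nor the best constants in Theorem 2.

The order of $r$ is smallest when $h\asymp b\asymp n^{-1/6}$. Smoothing the transformation does not improve this order, but a suitable amount of it enlarges the class of designs on which (1) holds.

**Corollary 1** *Assume* (A1), (A2), *$p_x\ne0$, $h\asymp b\asymp n^{-1/6}$, $\delta=2\eta$ and $g_0a/h\le D-2$. Consider uniform validity of* (1) *on $\mathcal D_n$, or on $\mathcal D_n^\star$ when $a=0$.*

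(i) *For $a=0$ and for $a=h$, it holds if and only if $\eta=o(n^{-1/3})$.*

(ii) *For $\exp(-n^{1/6})\le a\le n^{-1/4}$, it holds if and only if $\eta=o(n^{-1/6})$.*

(iii) *For every admissible $a$, it requires $\eta=o(n^{-1/6})$.*

Proof: *Given in the appendix.*

We next apply the theorems to time series, without stationarity or mixing conditions.

**Corollary 2** *Assume* (A1), (A2), *$nh\ge(\log n)^6$ and $0\le a=O(h^{3/2})$. Let $(X_i)$ be adapted to a filtration $(\mathcal G_i)$, and let $X_i$ have conditional density $q_i$ given $\mathcal G_{i-1}$. Suppose that $q_i,q_i',q_i''$ are bounded by a constant on a fixed neighborhood of $x_0$, and put*
$$\pi_n(\epsilon)=P\Big(\Big|\frac1n\sum_iq_i(x_0)-g_0\Big|+\Big|\frac1n\sum_iq_i'(x_0)-g_0'\Big|>\epsilon\Big).$$

(i) *If $\pi_n(\epsilon)=o(n^{-4})$ for every $\epsilon>0$, then* (1) *holds.*

(ii) *If $\pi_n(\epsilon)\to0$ for every $\epsilon>0$ and $r^2=O(V)$, then $(\widehat f-p_0-B_a)/\sqrt V$ is asymptotically standard normal, where $\widehat f$ is either estimator.*

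Proof: *Given in the appendix.*

By the ergodic theorem, $\pi_n(\epsilon)\to0$ whenever $(q_i)$ is stationary and ergodic and $g=Eq_1$. Part (i) covers long memory. For example, let $X_i=\sum_{j\ge0}\lambda_j\upsilon_{i-j}$ with independent standard normal $\upsilon_i$, $\lambda_0\ne0$ and autocovariances $O(j^{-\gamma})$ for some $0<\gamma<1$. The innovation $\upsilon_{i+1}$ may depend on $Y_i$. The two averages in $\pi_n$ are $O(n^{-1/2})$-Lipschitz functions of the Gaussian vector $(X_i-\lambda_0\upsilon_i)_{i\le n}$, whose covariance matrix has norm $O(n^{1-\gamma})$. Gaussian concentration therefore gives $\pi_n(\epsilon)\le4\exp(-c\epsilon^2n^\gamma)$.

For independent pairs, the term of order $1/(nh)$ can also be identified.

**Theorem 3** *Assume* (A1), (A2) *and $b=h$. Let the pairs be independent, with covariate density $g$. Then* (1) *holds for every $0\le a=O(h)$. If $p$ has a third-order Taylor expansion at $(x_0,y_0)$, then*
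$$E(\widehat f^\star-p_0)^2=B_0^2+\frac{A_{2,0}^2p_0}{nh^2}-\frac{A_{2,0}p_0^2}{nh}+o(h^5)+O\Big(\frac1n\Big).$$

Proof: *Given in the appendix.*

**Remark 2** In terms of the joint density $f=pg$, and with $b=h$,
$$\frac{2B_0}{A_{1,2}h^2}=\frac{f_{yy}}{g_0}-p_0\frac{g_0g_0''-3(g_0')^2}{g_0^4}+\frac{g_0f_{xx}-3g_0'f_x}{g_0^4}.$$
Theorem 1 of Moriyama and Maesono (2020) omits the first divisor $g_0$ and has the opposite sign in the last term. As a check, when $X$ and $Y$ are independent this coefficient cannot depend on $g$, and the expression above reduces to $p_{yy}$. Taking $a=h$ adds $-p_0g_0''/g_0$, in place of the term $2fg_0''/g_0'$ in their Theorem 2.

Their remainder $O(h^6)+O(1/(nh))$ also needs more than three derivatives. If $p(x,y)=p_0+(y-y_0)^2+|y-y_0|^{7/2}$ near $y_0$, the squared bias contains a term of order $h^{11/2}$, which exceeds that remainder for $h=n^{-1/7}$.

We now turn to the regression function $m(x)=\int yp(x,y)\,dy$. Let $\widehat m^\star$ (for $a=0$) and $\widehat m^\diamond$ (for $a>0$) denote
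$$\frac1{nh}\sum_{i=1}^nY_iK\Big(\frac{\widehat G_a(X_i)-\widehat G_a(x_0)}h\Big).$$
We replace (A2) by the following assumption.

**(A3)** $m$ has a second-order Taylor expansion at $x_0$, with value $m_0$ and derivatives $m_0',m_0''$. The conditional variance of $Y$ and the conditional mean of $|Y-m(x)|$ are continuous at $x_0$, with values $v_0>0$ and $\nu_0$. For a constant $M_1$, we have $E[Y^4|X=x]\le M_1$ near $x_0$, and only designs with $\max_iEY_i^4\le M_1$ are admitted. Moreover $h\to0$ and $nh\to\infty$.

**Theorem 4** *Assume* (A1) *and* (A3).

(i) *Theorems 1 and 2 hold for $\widehat m^\star$ and $\widehat m^\diamond$ as estimators of $m_0$, with $r=h^2+(nh)^{-1/2}$ and*
$$B_a=\frac{A_{1,2}}2\Big\{h^2\Big(\frac{m_0''}{g_0^2}-\frac{g_0'm_0'}{g_0^3}\Big)-a^2\frac{m_0g_0''}{g_0}\Big\},\qquad V=\frac{A_{2,0}v_0}{nh},$$
$$\Gamma^\star=\frac{|m_0'|}{g_0}h\eta+\frac{\nu_0}4\|K'\|_1\delta,\qquad\Gamma^\diamond=|m_0|\eta\alpha^2+\min\Big\{\delta,\sqrt{\frac{\delta\Lambda}{nh}}\Big\}.$$

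(ii) *Let the pairs be independent with covariate density $g$, and let $nh\ge(\log n)^6$. Then $\widehat m^\star$ satisfies* (1), *whereas for $a=h$*
$$E(\widehat m^\diamond-m_0)^2=B_h^2+V+\frac{m_0^2}{nh}\int(K-K*K_{g_0})^2+o(r^2).$$

Proof: *Given in the appendix.*

**Remark 3** The last variance term is of leading order whenever $m_0\ne0$. It is absent from Theorem 4 of Moriyama and Maesono (2020). Convolution kernels of this kind also arise in transformation density estimation (Hössjer and Ruppert (1995)).

## References

Ben-Eliezer, O. and Yogev, E. (2020). The adversarial robustness of sampling, *Proceedings of the 39th ACM Symposium on Principles of Database Systems*; arXiv:1906.11327.

Bhattacharjee, R., So, G. and Dasgupta, S. (2025). Consistency of the $k_n$-nearest neighbor rule under adaptive sampling, *Advances in Neural Information Processing Systems*, 38.

Chu, B., Huynh, K. and Jacho-Chávez, D. (2013). Functionals of order statistics and their multivariate concomitants with application to semiparametric estimation by nearest neighbours, *Sankhyā B*, 75, 238–292.

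Ćwik, J. and Mielniczuk, J. (1989). Estimating density ratio with application to discriminant analysis, *Communications in Statistics – Theory and Methods*, 18, 3057–3069.

Delattre, S. and Gaïffas, S. (2011). Nonparametric regression with martingale increment errors, *Stochastic Processes and their Applications*, 121, 2899–2924.

Faugeras, O. P. (2009). A quantile-copula approach to conditional density estimation, *Journal of Multivariate Analysis*, 100, 2083–2099.

Freedman, D. A. (1975). On tail probabilities for martingales, *The Annals of Probability*, 3, 100–118.

Hössjer, O. and Ruppert, D. (1995). Asymptotics for the transformation kernel density estimator, *The Annals of Statistics*, 23, 1198–1222.

Laïb, N. and Louani, D. (2010). Nonparametric kernel regression estimation for functional stationary ergodic data: asymptotic properties, *Journal of Multivariate Analysis*, 101, 2266–2281.

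Mehra, K. L., Ramakrishnaiah, Y. S. and Sudhakara Rao, M. (1991). Asymptotic normality of rank nearest neighbor regression function estimators under strong mixing, *Yokohama Mathematical Journal*, 39, 49–60.

Moriyama, T. and Maesono, Y. (2020). Conditional probability density and regression function estimations with transformation of data, *Bulletin of Informatics and Cybernetics*, 52(1), 1–25.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces, *The Annals of Probability*, 22, 1679–1706.

Ruppert, D. and Cline, D. B. H. (1994). Bias reduction in kernel density estimation by smoothed empirical transformations, *The Annals of Statistics*, 22, 185–210.

Stute, W. (1984). Asymptotic normality of nearest neighbor regression function estimates, *The Annals of Statistics*, 12, 917–926.

Yang, S. S. (1981). Linear functions of concomitants of order statistics with application to nonparametric estimation of a regression function, *Journal of the American Statistical Association*, 76, 658–662.

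Yoshihara, K. (1988). Asymptotic normality of nearest neighbor regression function estimates based on some dependent observations, *Yokohama Mathematical Journal*, 36, 55–68.

## Appendix: Proofs of Theorems

### Notation and two lemmas

Throughout, $n$ is large, and constants and order symbols are nonrandom and uniform over the design class. Put $k=nh$, $\sigma=(kb)^{-1/2}$ and $t_i=g_0(X_i-x_0)/h$.

We treat both problems together. For the density let $Z_i=K_b(Y_i-y_0)$, $v_0=A_{2,0}p_0$ and $\nu_0=2p_0$. For regression let $Z_i=Y_i$, read $m_0,m_0',m_0'',0$ for $p_0,p_x,p_{xx},p_{yy}$, take $r$ from Theorem 4, and put $b=1$ elsewhere. In both cases $V=A_{2,0}v_0\sigma^2$.

Let $\mu(t)$, $v(t)$ and $\nu(t)$ be the mean, variance and mean absolute deviation of $Z$ at the covariate $x(t)$. Uniformly for $|t|\le3D$,
$$\begin{gathered}\mu(t)=p_0+\frac{p_x}{g_0}ht+\frac{p_{xx}}{2g_0^2}h^2t^2+\frac{A_{1,2}}2p_{yy}b^2+o(r),\\ bv(t)\to v_0,\qquad\nu(t)\to\nu_0,\qquad P(|Z-\mu(t)|\ge c/b)\ge cb .\end{gathered}\tag{2}$$
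For the density, the limit of $\nu$ follows from $\nu=2E(\mu-Z)_+$, $Z\ge0$ and $P(Z\neq0)=O(b)$. The last bound uses $p_0>0$ for the density, and the Paley–Zygmund inequality for regression.

Write $\bar\phi=\phi*K_\alpha$. Let $\widehat T=T_n$ if $a=0$, and $\widehat T=\bar T_n-\bar T_n(0)$ if $a>0$. The estimator is then $\widehat f=k^{-1}\sum_iK(\widehat T(t_i))Z_i$.

Let $\Omega$ be the event that (D1) and (D2) hold. The function $\widehat T$ is nondecreasing, and on $\Omega$ we have $\sup_{|t|\le2}|\widehat T(t)-t|\le\omega/2$ for a nonrandom $\omega\to0$, which we choose with $\omega\ge16\delta$. Hence only points with $|t_i|<3/2$ receive weight on $\Omega$.

Let $J_i$ be the indicator that $t_i\in(-2,2]$ and that at most $5k$ of $t_1,\dots,t_i$ lie in this interval. It is predictable, and on $\Omega$ it equals $1\{t_i\in(-2,2]\}$. Put $\varepsilon_i=J_i\{Z_i-\mu(t_i)\}$ and $N(\phi)=k^{-1}\sum_i\phi(t_i)\varepsilon_i$. On $\Omega$,
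$$\widehat f=S+N(K\circ\widehat T),\qquad S=\int K(\widehat T)\mu\,dT_n .$$

The martingale $N_0=N(K)$ has predictable variance at most $C\sigma^2$, and equal to $V(1+o(1))$ on $\Omega$. Thus $EN_0=0$ and $EN_0^2=V(1+o(1))$. Both $\widehat f$ and $N_0$ have $L^4$-norm $O(1/(hb))$. By Hölder's inequality, their $L^2$-norms on $\Omega^c$ are $O(1/(nhb))=o(r)$. It therefore suffices to use the seminorm $\|\xi\|=(E\xi^21_\Omega)^{1/2}$. Finally,
$$\Big\|k^{-1}\sum_i|\varepsilon_i|\Big\|\le C,\tag{3}$$
because this sum is the bounded quantity $k^{-1}\sum_iJ_i\nu(t_i)$ plus a martingale of norm $O(\sigma)$.

The first lemma is a standard chaining bound in the form we need.

**Lemma 1** *Let $\mathcal U$ be a nonrandom class of functions on $(-2,2]$ within uniform distance $\omega$ of the identity. Let $H(u)\ge1$ be a nonincreasing bound for the logarithm of its covering number at uniform distance $u$. If a random function $U$ belongs to $\mathcal U$ on $\Omega$, then for $0\le u_*\le\omega$,*
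$$\|N(K\circ U)-N_0\|\le Cu_*+C\sigma\int_{u_*/4}^{\omega}\sqrt{H(u)}\,du .$$

*Proof.* Martingale differences $d_i$ with values in $\ell^q$, $q\ge2$, satisfy $E|\sum_id_i|_q^2\le(q-1)\sum_iE|d_i|_q^2$ (see Pinelis (1994)). Let $\Phi$ be a finite set of functions bounded by $u$, and take $q=2+\log|\Phi|$. Since $\sum_iE\varepsilon_i^2\le Ck/b$,
$$E\max_{\phi\in\Phi}N(\phi)^2\le Cu^2\sigma^2\log(2|\Phi|).$$
Let $u_*>0$ and $u_j=2^{-j}\omega$. Approximate $U$ by $U_j$ from a fixed $u_j$-net, with $U_0$ the identity, and stop at the first $j$ with $u_j\le u_*$. The link $K\circ U_j-K\circ U_{j-1}$ is one of at most $\exp(2H(u_j))$ functions bounded by $Cu_j$. It contributes at most $C\sigma u_j\sqrt{H(u_j)}$, and these terms sum to at most a multiple of the stated integral term. By (3), the final approximation error contributes at most $Cu_*$. The case $u_*=0$ follows by taking a limit. □

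We bound $H$ as follows. Suppose that the members of $\mathcal U$ are nondecreasing and oscillate by at most $u/2$ on each of $m$ fixed intervals that partition $(-2,2]$. Rounding to multiples of $u/2$ gives a $u$-net of at most $\binom{m+l}{l}$ monotone step functions, where $l=\lceil C/u\rceil$. The logarithm of the covering number is therefore at most
$$Cu^{-1}\log(2+mu).\tag{4}$$

The lower bounds use the following *bisection designs*. Let $F$ be a function on $[-2D,2D]$ with $F(0)=0$, with slopes in $[2/3,3/2]$, and with $\sup|F(t)-t|\to0$. Let $s,L$ be positive integers with $d=sL/k\to0$, and let $\chi=\pm1$. Put $\tau_j=(j-\frac12)d$.

For each integer $j$ with $|\tau_j|\le D+1$, in turn, observe a group of $L$ batches. Batch $l$ consists of $s$ observations at
$$t_{jl}=F^{-1}(\tau_j)-d^2\sum_{i=1}^{l-1}2^{-i}\zeta_{ji}.$$
Here $\xi_{jl}$ is the sum of the residuals $Z-\mu(t_{jl})$ in batch $l$, and $\zeta_{jl}$ equals $\chi$ if $K'(\tau_j)\xi_{jl}\ge0$ and $-\chi$ otherwise. The groups use $O(k)=o(n)$ observations. The others are placed at distinct fixed values of $t$ in $(2D,3D)$.

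Each group has $T_n$-mass $d$ and lies within $d^2$ of its center. An interval that meets $i\ge2$ groups has length at least $\frac23(i-1)d-2d^2\ge\frac12(i-1)d$. Hence, on $[-D,D]$,
$$|T_n-F|\le d/2+2d^2,\qquad T_n(t')-T_n(t)\le2(t'-t)+d\quad(t\le t').\tag{5}$$
For $s=L=1$ the design is nonrandom.

**Lemma 2** *In a bisection design let $L\to\infty$. Suppose either that $a=0$ and $s=1$, or that $0<\alpha\le d^22^{-L}$. Suppose also that the mean absolute value of a batch sum lies in $[w',w]$ at every position $|t|\le2D$. Then*
$$\widehat f-S=N_1+\chi\beta+R,\qquad (ER^2)^{1/2}=o(\sigma+Lw/k),$$
*where $EN_1=0$, $EN_1^2=V(1+o(1))$, and $\beta$ is nonrandom with*
$$(1+o(1))\frac{\|K'\|_1Lw'}{4k}\le\beta\le(1+o(1))\frac{\|K'\|_1Lw}{4k}.$$
*If $s=1$, the design has no ties.*

*Proof.* For $l<l'$, the difference $t_{jl}-t_{jl'}=d^2\sum_{i=l}^{l'-1}2^{-i}\zeta_{ji}$ has sign $\zeta_{jl}$ and modulus greater than $d^22^{-L}$. So the batches are more than $\alpha$ apart from each other and from $0$. Counting observations, and using $W(0)=\frac12$, we get
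$$\widehat T(t_{jl})=\tau_j+\iota+\frac s{2k}R_{jl},\qquad R_{jl}=(L-l)\zeta_{jl}-\sum_{i<l}\zeta_{ji},$$
where $\iota=1/(2k)$ if $a=0$ and $\iota=0$ otherwise. Taylor's formula gives $\widehat f-S=N_1+N_2+N_3$, where
$$N_1=\frac1k\sum_{j,l}K(\tau_j+\iota)\xi_{jl},\qquad N_2=\frac s{2k^2}\sum_{j,l}K'(\tau_j)R_{jl}\xi_{jl},\qquad|N_3|\le\frac{Cd^2}k\sum_{j,l}|\xi_{jl}|.$$
The martingale $N_1$ has the stated moments by (2). Since $\xi_{jl}$ is centered given the earlier batches, $EN_2=\chi\beta$ with
$$\beta=\frac s{2k^2}\sum_j|K'(\tau_j)|\sum_l(L-l)E|\xi_{jl}|.$$
The bounds on $\beta$ follow from $d\sum_j|K'(\tau_j)|\to\|K'\|_1$.

Subtracting conditional means shows that $k^{-1}\sum_l|\xi_{jl}|$ has $L^2$-norm at most $Lw/k+C\sigma$. Thus each group contributes at most $Cd(Lw/k+\sigma)$ to $N_2$ in $L^2$. The $O(1/d)$ groups are independent, so $\operatorname{Var}N_2\le Cd(Lw/k+\sigma)^2$. Likewise $(EN_3^2)^{1/2}\le Cd(Lw/k+\sigma)$. Since $d\to0$, the lemma follows. □

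### Proof of Theorem 1

*The term $S$.* There are no ties, so on $\Omega$ each number $u_j=j/k$ in $[-1,1]$ equals $T_n(t_{(j)})$ for exactly one design point $t_{(j)}$. Put $e=T_n-\theta T$ and $c_1=g_0'/g_0^2$. Since $T(t)=t+c_1ht^2/2+O(h^2)$ and $t_{(j)}=u_j+o(1)$,
$$t_{(j)}=\frac{u_j-e(t_{(j)})}\theta-\frac{c_1h}2u_j^2+o(h).$$
We have $k^{-1}\sum K(u_j)=1+O(1/k)$, $\sum u_jK(u_j)=0$ and $k^{-1}\sum u_j^2K(u_j)\to A_{1,2}$. Hence (2) gives
$$S=p_0+B_0-\frac{p_xh}{g_0\theta}\cdot\frac1k\sum_jK(u_j)e(t_{(j)})+o(r).\tag{6}$$
The third term is at most $(1+o(1))|p_x|h\eta/g_0$ in modulus.

*The noise term.* Divide $(-2,2]$ into $\lceil\delta^{-2}\rceil$ equal left-open cells $I_j$ with centers $z_j$, and let $n_j$ be the number of points in $I_j$. On $\Omega$ we have $n_j\le k\delta'$, where $\delta'=\delta+4M\delta^2$. On $I_j$, let $U$ be the average of the values of $T_n$ at the two endpoints, plus $1/(2k)$. Then for $t_i\in I_j$,
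$$T_n(t_i)-U(t_i)=\frac1{2k}\sum_{i'\ne i:\ t_{i'}\in I_j}\operatorname{sgn}(t_i-t_{i'}).$$

The function $U$ is nondecreasing and constant on cells, and $|U-T_n|\le\delta$ on $\Omega$. By (D2), we may take $m=O(1/u)$ in (4) when $u\ge12\delta$. We may take $m=\lceil\delta^{-2}\rceil$ for every $u$. Lemma 1 with $u_*=0$ yields
$$\|N(K\circ U)-N_0\|\le C\sigma\big(\sqrt\omega+\sqrt{\delta\log(1/\delta)}\big)=o(\sigma).$$
By the mean value theorem and (3), $N(K\circ T_n)-N(K\circ U)$ differs by a term of norm $O(\omega\delta)$ from
$$\frac1{2k^2}\sum_jK'(z_j)\sum_{i\ne i':\ t_i,t_{i'}\in I_j}\varepsilon_i\operatorname{sgn}(t_i-t_{i'}).$$

In the part with $i'<i$, the coefficient of $\varepsilon_i$ is predictable and is $O(\delta/k)$ on $\Omega$. Truncating it at that level gives a martingale, so this part has norm $O(\delta\sigma)$.

Let $i(j,l)$ be the index of the $l$th arrival in $I_j$. The part with $i'>i$ is at most
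$$\frac1{2k^2}\sum_j|K'(z_j)|\sum_{l=1}^{n_j}(n_j-l)|\varepsilon_{i(j,l)}|$$
in modulus. Write $|\varepsilon_i|=J_i\nu(t_i)+\varepsilon_i'$. On $\Omega$, the terms $\nu(t_i)$ contribute at most
$$\frac{\nu_0+o(1)}4\,\delta'\sum_j|K'(z_j)|\frac{n_j}k=(1+o(1))\frac{\nu_0}4\|K'\|_1\delta .$$
By summation by parts, the terms $\varepsilon_i'$ contribute at most $Ck^{-2}\sum_jn_jQ_j$, where $Q_j=\max_{m}|\sum_{i\le m}1\{t_i\in I_j\}\varepsilon_i'|$. Doob's inequality gives $\sum_jEQ_j^2\le Ck/b$, and $\sum_jn_j^2\le5k^2\delta'$ on $\Omega$. By the Cauchy–Schwarz inequality, this contribution has norm $O(\sqrt\delta\,\sigma)$.

Altogether,
$$\|\widehat f-p_0-B_0-N_0\|\le\Gamma^\star+o(r+\Gamma^\star).\tag{7}$$
This proves both upper bounds, and it proves (1) when $\Gamma^\star=o(r)$.

*The lower bounds.* Choose signs $\chi,\chi'$ with $\chi B_0=|B_0|$ and $-\chi'p_x=\chi|p_x|$. Take the bisection design with
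$$s=1,\qquad L=\lfloor k(\delta-4\delta^2)\rfloor,\qquad F(t)=T(t)+\chi'\min\{|t|/4,\ \eta-\delta/2\}.$$
Then $L\to\infty$, $d\sim\delta$ and $d/2+2d^2\le\delta/2$. By (5), the design belongs to $\mathcal D_n^\star$, with $\theta=1$.

For $4\eta\le|t|\le2$ we have $e(t)=\chi'\eta+O(\delta)$, and the points with $|t|<4\eta$ carry total weight $o(1)$. So (6) gives $S=p_0+B_0+\chi|p_x|h\eta/g_0+o(r+\Gamma^\star)$. Lemma 2 applies with $w,w'\to\nu_0$. Therefore
$$\widehat f-p_0=\chi(|B_0|+\Gamma^\star)+N_1+R',\qquad(ER'^2)^{1/2}=o(r+\Gamma^\star).$$
This gives both lower bounds. The MSE of this design exceeds $B_0^2+V$ by at least $(\Gamma^\star)^2/2-o(r^2)$, so uniform validity of (1) forces $\Gamma^\star=o(r)$. □

### Proof of Theorem 2

Put $\rho=\min\{\delta,\sigma\sqrt{\delta\Lambda}\}$.

*The noise term.* On $\Omega$, the function $\widehat T$ satisfies (D2) on $[-2,2]$ by averaging, and $\widehat T'\le\|K\|_\infty(2M\alpha+\delta)/\alpha$ there. In (4) we may thus take $m=O(1/u)$ for $u\ge4\delta$, and $m=O((1+\delta/\alpha)/u)$ for every $u$. This gives $H(u)=C/u$ for $u\ge4\delta$ and $H(u)=C\Lambda/u$ otherwise. Applying Lemma 1 with $u_*=0$ and with $u_*=16\delta$, we obtain
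$$\|N(K\circ\widehat T)-N_0\|\le C\rho+o(\sigma).\tag{8}$$

*The term $S$.* We work on $\Omega$. Let $c_2=g_0''/g_0^3$ and $P(t)=t+c_1ht^2/2+c_2h^2t^3/6$, so that $T=P+o(h^2)$. Now let $e=T_n-\theta P$ on $[-D,D]$ and $e=0$ elsewhere. Then $|e|\le\eta'=\eta+o(h^2)$. We have
$$\widehat P:=\bar P-\bar P(0)=P+\tfrac12c_2h^2\alpha^2A_{1,2}\,t,\qquad|\widehat T-\theta\widehat P|\le2\eta'\quad\text{on }[-2,2].$$
Let $\psi=K(\theta\widehat P)$ on $[-2,2]$ and $\psi=0$ elsewhere. This function has three uniformly bounded derivatives.

Put $S_j=\int t^jK(\widehat T)\,dT_n$. Clearly $S_2=A_{1,2}+o(1)$. The function $tK(\widehat T)$ has bounded variation, so integration by parts and the substitution $u=\theta P(t)$ give
$$S_1=\int_{-2}^2tK(\theta P)\,d(\theta P)+O(\eta'+h^2)=-\tfrac12c_1hA_{1,2}+o(h)+O(\eta').$$
For $S_0$ we use the identity $\int K(\widehat T)\,d\bar T_n=1$. It yields
$$S_0-1=\theta\int K(\widehat T)\,d(P-\bar P)-\int K'(\widehat T)\,(\theta\widehat P'+\bar e')(e-\bar e)\,dt .$$
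The first term equals $-\frac12A_{1,2}a^2g_0''/g_0+o(h^2)$. The part of the second term containing $\widehat P'$ equals $-\int\psi'(e-\bar e)\,dt+O(\eta'^2)$.

The part containing $\bar e'$ is $O(\eta'^2)$, however small $\alpha$ is. To see this, note that $\phi=K'(\widehat T)$ has compact support and total variation at most $\|K''\|_1$. Hence $\int\phi\,\bar e'\bar e\,dt=-\frac12\int\bar e^2d\phi=O(\eta'^2)$. Since $K_\alpha'$ is odd,
$$\Big|\int\phi\,\bar e'e\,dt\Big|=\frac12\Big|\iint\{\phi(t)-\phi(u)\}K_\alpha'(t-u)e(u)e(t)\,du\,dt\Big|\le\frac{\eta'^2}2\|K''\|_1\int|uK'(u)|\,du .$$

The assumption $\eta^2=o(r)$ gives $\eta'^2+h\eta'=o(r)$. With (2), we conclude that
$$S=p_0+B_a+\ell+o(r),\qquad\ell=-p_0\int\psi'(e-\bar e)\,dt=-p_0\int(\psi'-\bar\psi')e\,dt .\tag{9}$$
As $K$ is symmetric and $\psi'''$ is bounded, $|\ell|\le C|p_0|\alpha^2\eta'$. Now (8) and (9) give
$$\|\widehat f-p_0-B_a-N_0\|\le C\Gamma^\diamond+o(r).\tag{10}$$
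This proves the upper bound, and it proves (1) when $\Gamma^\diamond=o(r)$.

*The first lower bound.* Take the nonrandom design with $s=L=1$ and $F=T\pm\frac\eta2\sin t$. It belongs to $\mathcal D_n$ by (5), with $\theta=1$. Put $\widetilde K(z)=\int K(u)\cos(zu)\,du$. By (9),
$$\ell=\pm\frac{p_0\eta}2\{1-\widetilde K(\alpha)\}\{\widetilde K(1)+o(1)\}+o(r).$$
Here $\widetilde K(1)\ge\cos1>0$, and $1-\widetilde K(\alpha)\ge c\alpha^2$ for $\alpha\le D-2$. The noise is centered, with variance $V(1+o(1))$. For one of the two signs, the MSE is therefore at least $B_a^2+V+cp_0^2\eta^2\alpha^4-o(r^2)$.

*The second lower bound.* We show that the worst-case MSE is at least $B_a^2+V+c\rho^2-o(r^2)$. Along a subsequence with $\rho/\sigma\to0$, this follows from the first lower bound. It remains to treat a subsequence on which $\rho/\sigma$ is bounded away from zero, with a constant $c$ that does not depend on the subsequence.

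Choose $\chi$ with $\chi B_a=|B_a|$, and take
$$F=T,\qquad L=\Big\lfloor\frac{\min(\Lambda,\delta kb)}4\Big\rfloor,\qquad s=\Big\lfloor\frac{\delta k}{2L}\Big\rfloor .$$
Since $\rho^2=\sigma^2\delta\min(\Lambda,\delta kb)$, we have $L\to\infty$, and $\delta L$ is bounded away from zero. Also $s\ge1/b$ and $\delta/4\le d\le\delta/2$. The design belongs to $\mathcal D_n$ by (5). Moreover,
$$\alpha\le2\delta\exp(-4L)\le d^22^{-L}.$$
So Lemma 2 applies, and $\ell=o(r)$ because $\alpha\le d^2\le\eta^2$.

A batch sum has mean absolute value at most $C\sqrt{s/b}$. By the Marcinkiewicz–Zygmund inequality and the last bound in (2), this value is at least $cb^{-1}E\sqrt{\Xi}$, where $\Xi$ is binomial with parameters $s$ and $cb$. As $sb\ge1$, this is at least a constant multiple of $\sqrt{s/b}$. Hence
$$\beta\asymp\frac{L\sqrt{s/b}}k=\sigma\sqrt{Ld}\asymp\rho,$$
with constants independent of the subsequence. By (9) and Lemma 2, the MSE is $(|B_a|+\beta)^2+V+o(r^2+\rho^2)$, as required.

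The larger of the two lower bounds gives the lower bound of the theorem. It also shows that $\Gamma^\diamond=o(r)$ is necessary for (1). □

### Proof of Corollary 1

Here $r\asymp h^2\asymp n^{-1/3}$. For (iii), suppose that $\eta\ge c'h$ along a subsequence. Let $\widetilde g$ be a density equal to $g(x)+\epsilon(x-x_0)$ near $x_0$, so that $\widetilde T=T+\epsilon ht^2/(2g_0^2)$.

The design with $s=L=1$ and $F=\widetilde T$ belongs to $\mathcal D_n^\star$ when $|\epsilon|$ is a small constant. It also belongs to the class based on $\widetilde g$ with discrepancy and cluster size $k^{-1/2}=o(r)$. By Theorem 1 or 2 for that class, its MSE is
$$\Big(B_a-\frac{\epsilon A_{1,2}p_xh^2}{2g_0^3}\Big)^2+V+o(r^2).$$
For one sign of $\epsilon$, this exceeds $B_a^2+V$ by a constant multiple of $r^2$. This proves (iii).

We may now assume $\eta=o(h)$, so that $\eta^2=o(r)$. For $a=0$ we have $\Gamma^\star\asymp\eta$, and for $a=h$ we have $\Gamma^\diamond\asymp\eta$. This proves (i). In the range of (ii), $\alpha^2=O(h)$ and $\Lambda=O(1/h)$. Hence $\eta\alpha^2=o(r)$ and $\delta\Lambda\to0$, so $\Gamma^\diamond=o(r)$. □

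### Proof of Corollary 2

The conditional densities exclude ties. For an interval $I\subset[-D-1,D+1]$, the martingale $\sum_i\{1(t_i\in I)-P(t_i\in I|\mathcal G_{i-1})\}$ has increments bounded by one and predictable variance at most $v=Ck|I|$. By Freedman (1975), its modulus exceeds $z$ with probability at most $2\exp\{-z^2/(2v+2z)\}$.

Apply this to the $O(k^2)$ intervals with endpoints in $k^{-1}\mathbb Z$, and extend to other intervals by monotonicity. With probability at least $1-n^{-5}$, the modulus is at most $C(\sqrt{k|I|\log n}+\log n)$ for all intervals $I\subset[-D,D]$. On this event, (D2) holds with a large $M$ and $\delta=C\log n/k$, and
$$\sup_{|t|\le D}\Big|T_n(t)-\frac1{ng_0}\sum_i\int_0^tq_i(x(u))\,du\Big|\le C\sqrt{\frac{\log n}k}.\tag{11}$$

In case (i), choose $\epsilon_n\to0$ with $\pi_n(\epsilon_n)\le n^{-4}/2$, and put $\theta=\sum_iq_i(x_0)/(ng_0)$. Outside the event defining $\pi_n(\epsilon_n)$, we have $\theta=1+O(\epsilon_n)$, and the centering in (11) is $\theta T(t)+O(\epsilon_nh+h^2)$. So the design belongs to $\mathcal D_n^\star$ with $\eta=o(h)+C\sqrt{\log n/k}$. Each of $\delta$, $\eta^2$, $h\eta$ and $\eta\alpha^2=O(h\eta)$ is $o(r)$, and (1) follows.

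In case (ii), the same argument gives $P(\Omega)\to1$. The proofs of (7) and (10) did not use the size of $P(\Omega^c)$. Hence $\widehat f-p_0-B_a=N_0+o_P(\sigma)$. The increments of $N_0/\sqrt V$ are $O(\sigma)$, and its predictable variance tends to one in probability. The martingale central limit theorem completes the proof. □

### Proof of Theorem 3

The derivation of (11) used only that the $q_i$ are bounded near $x_0$. With $q_i=g$, it gives (D1) and (D2) with
$$\theta=1,\qquad\eta=C\sqrt{\log n/k},\qquad\delta=C\log n/k.\tag{12}$$
Since $k\ge\sqrt n$ and $r\ge k^{-2/5}$, we have $\eta=o(r)$. Theorems 1 and 2, with $D$ large enough, give (1).

For the finer expansion we condition on the covariates, as is usual for concomitants (Yang (1981)). Let $U_{(1)}<\dots<U_{(n)}$ be the ordered values of the uniform variables $G(X_i)-G(x_0)$ modulo one. Put $z_j=U_{(j)}$ for $1\le j\le k$ and $z_j=U_{(n+j)}-1$ for $-k\le j\le0$. The beta moments give
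$$E(z_j-j/n)=O(1/n),\qquad E(z_j-j/n)^2=O(h/n).$$
All $|z_j|$ are at most $2h$ outside an event of probability $O(\exp(-ck))$, which is negligible. In that case $z_j=G(X_i)-G(x_0)$ for the observation with $G_n(X_i)-G_n(x_0)=j/n$, and this observation has weight $w_j=K(j/k)/k$.

The function $p(G^{-1}(G(x_0)+z),y)$ has a third-order Taylor expansion at $(0,y_0)$. The conditional mean and variance of the corresponding $Z_i$ are therefore
$$Q(z_j)+o(h^3)\qquad\text{and}\qquad\frac{A_{2,0}}h\Big(p_0+\frac{p_x}{g_0}z_j\Big)-p_0^2+O(h).$$
Here $Q$ is a cubic with bounded coefficients, whose even part is
$$p_0+\tfrac12A_{1,2}p_{yy}h^2+\tfrac12\big(p_{xx}/g_0^2-g_0'p_x/g_0^3\big)z^2.$$

By symmetry and the trapezoidal rule, $\sum w_jQ(j/n)=p_0+B_0+O(k^{-2})$. The sum $\sum w_j\{Q(z_j)-Q(j/n)\}$ has mean $O(1/n)$ and second moment $O(h/n)$. As $k^{-2}=o(1/n)$, the expected squared conditional bias is $B_0^2+o(h^5)+O(1/n)$.

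Similarly, $\sum w_j^2=A_{2,0}/k+O(k^{-3})$ and $\sum w_j^2Ez_j=O(1/(kn))$. The expected conditional variance is thus $A_{2,0}^2p_0/(kh)-A_{2,0}p_0^2/k+O(1/n)$. Adding the two parts proves the theorem. □

### Proof of Theorem 4

The proofs of Theorems 1 and 2 were written for both problems, which gives (i).

For (ii), use (12). Then $\delta$, $\eta^2$ and $h\eta$ are $o(r)$, so $\widehat m^\star$ satisfies (1). For $a=h$ we have $\alpha=g_0$. Integrating by parts in (9) and using (8), we find that
$$\widehat m^\diamond-m_0=B_h+N_0+m_0\int(\psi-\bar\psi)\,d(T_n-T)$$
up to a term of norm $o(r)$.

Since $\theta=1$, the function $\psi$ is nonrandom, and it converges uniformly to $K$. The last term is thus a centered sum of independent variables, with variance
$$\frac{m_0^2}k\Big\{\int(K-K*K_{g_0})^2+o(1)\Big\}.$$
It is $O(1/h)$, so its part on $\Omega^c$ is negligible. It depends only on the covariates, whereas $E[N_0|X_1,\dots,X_n]=0$. The two random terms are therefore uncorrelated, and the expansion follows. □
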